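\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Convergence for Projected Opinion Dynamics on Undirected Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wankhede, Mandal, Mart\'inez and Tallapragada proved that their budget-constrained opinion dynamics converge to the equilibrium set on every undirected signed network. We give a short proof of this theorem under the same hypotheses. It rests on the fact that a bounded function on $[0,\infty)$ satisfying $\dot h\le\lambda h$, with $\lambda>0$, is nonnegative. It needs neither an invariance principle nor a Barbalat-type argument. With one more estimate, the same inequality shows that each trajectory converges to a single equilibrium, and that its distance from this point is eventually nonincreasing. Under weak antagonistic relations the limit is a Nash equilibrium. Finally, an example shows that the limit need not be the equilibrium nearest to the initial opinions, even if the Jacobian is positive semi-definite.
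\end{abstract}

\section{Introduction}

People who divide a fixed budget among several options respond both to their own preferences and to the choices of friends and rivals. The model of Wankhede, Mandal, Mart\'inez and Tallapragada~\cite{WMMT} describes this process by a projected dynamical system. Its main theorem~\cite[Theorem~4.5]{WMMT} states that opinions approach the equilibrium set, however strong the rivalries are, provided that influence is symmetric. The dynamics have a decreasing energy, so the conclusion is natural. The difficulty is that the vector field jumps whenever a constraint becomes active, and one cannot simply pass to the limit in it. In this paper, we avoid that passage altogether.

\subsubsection*{Literature review}

The proof in~\cite{WMMT} combines an invariance principle for discontinuous systems~\cite{Cortes} with the theory of variational inequalities~\cite{NZ}. An invariance principle also gives convergence to critical points for projected gradient flows on more general domains~\cite{HBD}. Related convergence theorems are known for differential inclusions~\cite{NQ} and for the projection dynamic in potential games~\cite{LS}. Recently, Thieu~\cite{Thieu} treated a continuous variant of the flow for indefinite quadratic programs, using a Barbalat-type argument and an error bound. Convergence to a single point is known, for closely related gradient systems, through nonsmooth {\L}ojasiewicz inequalities~\cite{FNQ,BDL}. In particular,~\cite{FNQ} covers nonconvex quadratic programs and gives rates, which we do not obtain in the nonconvex case.

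The closest source for our method is the evolution variational inequality for gradient flows~\cite{AGS,MS}. Our inequality~\eqref{eq:key} is the infinite-time form of a regularization bound recorded by Daneri and Savar\'e~\cite[Proposition~3.1, (3.4)]{DS}. We derive it directly in a few lines. Our observation is that evaluating it at a limit point of the trajectory proves the convergence theorem. The second proof below also uses a special case of Hoffman's bound~\cite{Hoffman}, which we prove on the spot. Centering a Lyapunov function at a limit point is an older idea, used for replicator dynamics by Losert and Akin~\cite{LA}.

\subsubsection*{Statement of contributions}

\begin{enumerate}
\item We prove~\cite[Theorem~4.5]{WMMT} in full from one scalar differential inequality (Theorem~\ref{thm:main}). The only outside facts used are the standard descriptions of the tangent cone and of the projection onto a convex set.
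\item Under the same hypotheses, we show that every trajectory converges to one equilibrium, with eventually nonincreasing distance (Theorem~\ref{thm:point}). In~\cite{WMMT}, convergence to a point is asserted only for a positive semi-definite Jacobian. Our argument uses no {\L}ojasiewicz inequality.
\item We recover the stability and uniqueness results in~\cite[Theorems~4.6 and~4.7]{WMMT}. We show by example that the formula for the limit in~\cite[Theorem~4.6(3)]{WMMT} does not hold in general.
\end{enumerate}

\subsubsection*{Notation}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|J\|$ for the induced norm of a matrix. The nearest-point projection onto a nonempty closed convex set $C$ is $\proj_C$. Inequalities between vectors are entrywise. A \emph{limit point} of a curve $z(\cdot)$ is the limit of a sequence $z(t_k)$ with $t_k\to\infty$.

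\section{Preliminaries}

Let $\K\subset\R^d$ be closed and convex, and let $z\in\K$. The tangent cone $T_\K(z)$ is the closure of $\{s(x-z): s\ge0,\ x\in\K\}$. It is a closed convex cone~\cite[Theorem~6.9]{RW}, so it is closed under addition. Recall also that $v=\proj_C(y)$ satisfies $\ip{v-y}{u-v}\ge0$ for all $u\in C$. The next lemma collects the familiar consequences that we need.

\begin{lemma}[Projected directions]\label{lem:proj}
Let $z\in\K$, $g\in\R^d$ and $v=\proj_{T_\K(z)}(-g)$. Then:
\begin{enumerate}
\item[(a)] $\ip{g}{v}\le-\|v\|^2$;
\item[(b)] $\ip{v}{z-x}\le\ip{g}{x-z}$ for all $x\in\K$;
\item[(c)] $v=0$ if and only if $\ip{g}{x-z}\ge0$ for all $x\in\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ip{v+g}{u-v}\ge0$ for all $u\in T_\K(z)$. Taking $u=0$ gives (a), and taking $u=v+(x-z)$ gives (b). If $v=0$, then (b) is the inequality in (c). Conversely, that inequality extends by scaling and closure to $\ip{g}{u}\ge0$ on $T_\K(z)$. Taking $u=v$ and using (a) gives $v=0$.
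\end{proof}

\section{Modeling and Problem Setup}

We recall the model of~\cite{WMMT}. There are $n$ agents and $m$ topics. Agent $i$ holds an opinion $z_i=(z_i^1,\dots,z_i^m)$ in the budget set
\[
\K_i:=\{z_i\in\R^m: z_i\ge0,\ c_i^\top z_i\le B_i\}.
\]
It has a preference vector $p_i$, a weight matrix $D_i=\mathrm{diag}(w_i^1,\dots,w_i^m)$, and the utility
\[
U_i(z):=-\tfrac12(z_i-p_i)^\top D_i(z_i-p_i)-\tfrac12\sum_{k\ne i}a_{ik}\|z_i-z_k\|^2.
\]
The standing assumptions are as follows.
\begin{itemize}
\item[] \textbf{(SA1)} \emph{Undirected network:} $a_{ik}=a_{ki}\in\R$ for all $i,k$.
\item[] \textbf{(SA2)} \emph{Signs:} $p_i\ge0$, $w_i^j>0$, $c_i>0$ and $B_i>0$ for all $i,j$.
\end{itemize}
The network is also taken to be connected in~\cite{WMMT}, but we do not need this. By (SA2), the set $\K:=\K_1\times\dots\times\K_n$ is a nonempty compact convex polytope. Two further conditions, labeled as in~\cite{WMMT}, appear only in the corollaries.
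\begin{itemize}
\item[] \textbf{(A2)} \emph{Very weak antagonistic relations:} for every $i$, $\min_j w_i^j>2\sum_{k\ne i:\,a_{ik}<0}|a_{ik}|$.
\item[] \textbf{(A3)} \emph{Weak antagonistic relations:} for every $i$, $\min_j w_i^j+\sum_{k\ne i}a_{ik}\ge0$.
\end{itemize}

\subsubsection*{Projected opinion dynamics}

Define
\[
f_i(z):=-\nabla_{z_i}U_i(z)=D_i(z_i-p_i)+\sum_{k\ne i}a_{ik}(z_i-z_k).
\]
Stacking these vectors gives $f(z)=Jz-Dp$, where $D=\mathrm{blkdiag}(D_1,\dots,D_n)$. The Jacobian $J$ is symmetric by (SA1), and it may be indefinite. The dynamics and their equilibrium set are
\begin{gather}
\dot z=\proj_{T_\K(z)}(-f(z)),\label{eq:pds}\\
\E:=\{z\in\K:\proj_{T_\K(z)}(-f(z))=0\}.\notag
\end{gather}
A \emph{solution} is a locally absolutely continuous curve $z:[0,\infty)\to\K$ that satisfies~\eqref{eq:pds} almost everywhere. Statements about time derivatives are meant in the same sense. For an affine field on a polytope, exactly one solution starts from each feasible point~\cite[Theorem~2.5]{NZ}. Our convergence proofs apply to any given solution and do not use this result.

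Since $J$ is symmetric, $f$ is the gradient of
\[
V(z):=\tfrac12z^\top Jz-z^\top Dp.
\]
Up to a constant, $-V$ is the potential $W$ of~\cite{WMMT}. For all $x$ and $z$,
\begin{equation}\label{eq:taylor}
V(x)-V(z)=\ip{f(z)}{x-z}+\tfrac12(x-z)^\top J(x-z).
\end{equation}
We fix a number $\lambda>0$ with $\lambda\ge\|J\|$.

\subsubsection*{Objectives}

We wish to prove that solutions approach $\E$ under (SA1) and (SA2) alone, and then to see what else the argument says about the limit.

\section{Asymptotic Behavior of Opinions}

We begin with the main theorem of~\cite{WMMT}. The idea is to follow the distance from the trajectory to an arbitrary fixed point of $\K$.

\begin{theorem}[Convergence to the equilibrium set]\label{thm:main}
Under (SA1) and (SA2), every solution of~\eqref{eq:pds} has all its limit points in $\E$, and $\dist(z(t),\E)\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
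By Lemma~\ref{lem:proj}(a), $\frac{d}{dt}V(z)=\ip{f(z)}{\dot z}\le0$. As $\K$ is compact, $V(z(t))$ decreases to a finite limit $V_\infty$. Fix $x\in\K$ and set
\[
h(t):=V(x)-V_\infty+\tfrac\lambda2\|x-z(t)\|^2.
\]
Using Lemma~\ref{lem:proj}(b), then~\eqref{eq:taylor}, and then $V(z)\ge V_\infty$, we get
\begin{align*}
\dot h=\lambda\ip{\dot z}{z-x}&\le\lambda\ip{f(z)}{x-z}\\
&\le\lambda\big(V(x)-V(z)+\tfrac\lambda2\|x-z\|^2\big)\le\lambda h.
\end{align*}
Thus $e^{-\lambda t}h(t)$ is nonincreasing. It tends to zero because $h$ is bounded, so it is nonnegative. In other words,
\begin{equation}\label{eq:key}
V(x)+\tfrac\lambda2\|x-z(t)\|^2\ge V_\infty\quad\forall x\in\K,\ t\ge0.
\end{equation}

Let $z^*$ be a limit point. Then $V(z^*)=V_\infty$, so~\eqref{eq:key} shows that $z^*$ minimizes $x\mapsto V(x)+\frac\lambda2\|x-z^*\|^2$ over $\K$. The gradient of this function at $z^*$ is $f(z^*)$. Differentiating along segments gives $\ip{f(z^*)}{x-z^*}\ge0$ for all $x\in\K$, and so $z^*\in\E$ by Lemma~\ref{lem:proj}(c). By compactness, every sequence $z(t_k)$ with $t_k\to\infty$ therefore has a subsequence converging to a point of $\E$. Hence $\dist(z(t),\E)\to0$.
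\end{proof}

\begin{remark}[What the proof avoids]
The usual proofs must turn the decay of $V$ into information about the vector field at a limit point. They do so either by showing that the limit set is invariant, or by estimating how long the trajectory stays near that point. Here neither step occurs: \eqref{eq:key} holds at all times and is continuous in $z(t)$, so it passes directly to the limit. We used no continuous dependence on initial conditions and no bound on the speed. We also did not need to know beforehand that $\E$ is closed or nonempty. The same proof works for any compact convex $\K$ and $f=\nabla V$, where $V$ is $C^1$ and $V+\frac\lambda2\|\cdot\|^2$ is convex.
\end{remark}

The proof of the main theorem is now complete. To go further, we combine~\eqref{eq:key} with the facts that $V$ is quadratic and that $\K$ has finitely many vertices.

\begin{theorem}[Convergence to a single equilibrium]\label{thm:point}
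Under (SA1) and (SA2), every solution of~\eqref{eq:pds} converges to a point $z^*\in\E$. Moreover, $\|z(t)-z^*\|$ is nonincreasing for all sufficiently large $t$.
\end{theorem}

\begin{proof}
Let $z^*$ be a limit point. By Theorem~\ref{thm:main} and Lemma~\ref{lem:proj}(c), the affine function $\ell(x):=\ip{f(z^*)}{x-z^*}$ is nonnegative on $\K$. Its zero set $F\subseteq\K$ is compact, convex, and contains $z^*$. Choose $\delta>0$ such that $\ell(e)\ge\delta\|e-z^*\|$ for each of the finitely many vertices $e$ of $\K$ outside $F$. Write any $z\in\K$ as a convex combination $\sum_e\theta_e e$ of vertices. Replacing every $e\notin F$ by $z^*$ produces a point of $F$, so
\begin{equation}\label{eq:hoffman}
\dist(z,F)\le\sum_{e\notin F}\theta_e\|e-z^*\|\le\ell(z)/\delta.
\end{equation}

Now take $z=z(t)$, and put $x:=\proj_F(z)$, $y:=z-z^*$ and $r:=z-x$. Then $\|r\|\le\|y\|$, and $\ell(z)\ge\delta\|r\|$ by~\eqref{eq:hoffman}. Since $\ell(x)=0$ and $V(z^*)=V_\infty$, equations~\eqref{eq:taylor} and~\eqref{eq:key} give
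\[
(y-r)^\top J(y-r)=2\big(V(x)-V_\infty\big)\ge-\lambda\|r\|^2.
\]
Expanding the left side, we find
\[
y^\top Jy\ge-2\lambda\|y\|\|r\|-2\lambda\|r\|^2\ge-4\lambda\|y\|\|r\|.
\]
On the other hand, Lemma~\ref{lem:proj}(b) and $f(z)=f(z^*)+Jy$ give
\begin{equation}\label{eq:distance}
\tfrac12\tfrac{d}{dt}\|y\|^2\le-\ip{f(z)}{y}=-\ell(z)-y^\top Jy.
\end{equation}
The right side is at most $-(\delta-4\lambda\|y\|)\|r\|$. Hence $\|y\|$ is nonincreasing as long as $\|y\|<\delta/(4\lambda)$, and once this bound holds it holds forever. Since $z^*$ is a limit point, the bound does hold at some time, and $\|y\|\to0$ along a sequence of times. It follows that $\|y(t)\|$ eventually decreases to zero.
\end{proof}

When $J$ is positive semi-definite, the distance to every equilibrium is monotone from the start. This recovers Claims~1 and~2 of~\cite[Theorem~4.6]{WMMT}, as well as~\cite[Theorem~4.7]{WMMT}.

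\begin{corollary}[Positive semi-definite Jacobian]\label{cor:psd}
Assume (SA1) and (SA2), and suppose that the least eigenvalue $\mu$ of $J$ is nonnegative. Then $\E=\argmin_\K V$, and this set is convex. For every solution and every $z^*\in\E$, the function $e^{\mu t}\|z(t)-z^*\|$ is nonincreasing. If $\mu>0$, which is the case under (A2), then $\E$ is a single point.
\end{corollary}

\begin{proof}
Every minimizer of $V$ on $\K$ lies in $\E$, by differentiation along segments and Lemma~\ref{lem:proj}(c). Conversely, for $z^*\in\E$, \eqref{eq:taylor} gives $V(x)-V(z^*)\ge\frac\mu2\|x-z^*\|^2$ on $\K$. Since $V$ is convex, this proves the claims about $\E$. Inequality~\eqref{eq:distance} holds for any $z^*\in\E$, and its right side is at most $-\mu\|y\|^2$. This gives the monotonicity. Finally, $\|x_i-x_k\|^2\le2\|x_i\|^2+2\|x_k\|^2$ implies
\begin{align*}
x^\top Jx&=\sum_i x_i^\top D_ix_i+\sum_{i<k}a_{ik}\|x_i-x_k\|^2\\
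&\ge\sum_i\Big(\min_jw_i^j-2\sum_{k\ne i:\,a_{ik}<0}|a_{ik}|\Big)\|x_i\|^2,
\end{align*}
so (A2) forces $\mu>0$.
\end{proof}

\section{Opinion Formation Game}

Consider the game in which agent $i$ chooses $z_i\in\K_i$ and receives $U_i(z)$. Under (A3), its Nash equilibria are the points of $\E$~\cite[Theorem~5.1]{WMMT}. Theorem~\ref{thm:point} thus has the following consequence, for which we include the short argument.

\begin{corollary}[Convergence to a Nash equilibrium]
Under (SA1), (SA2) and (A3), every solution of~\eqref{eq:pds} converges to a Nash equilibrium.
\end{corollary}

\begin{proof}
Let $z^*\in\E$ be the limit. The Hessian of $U_i$ in $z_i$ is $-D_i-\sum_{k\ne i}a_{ik}I$, so $U_i$ is concave in $z_i$ by (A3). Let $x\in\K$ differ from $z^*$ only in block $i$. By concavity and Lemma~\ref{lem:proj}(c),
\[
U_i(x)-U_i(z^*)\le-\ip{f(z^*)}{x-z^*}\le0.\qedhere
\]
\end{proof}

\section{An Example}

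For positive semi-definite $J$, \cite[Theorem~4.6(3)]{WMMT} states that the solution from $z_0$ converges to $\proj_\E(z_0)$. Convergence follows from Theorem~\ref{thm:point}, but the following example shows that the limit can be a different point.

Take $n=m=2$ and $a_{12}=-1$. Give both agents the data $D_i=\mathrm{diag}(2,3)$, $p_i=(1,5)$, $c_i=(1,1)$ and $B_i=7$. For $\{i,k\}=\{1,2\}$,
\[
f_i(z)=\big(z_1^1+z_2^1-2,\ \ 2z_i^2+z_k^2-15\big).
\]
The blocks of $J$ for the two topics are
$\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$ and
$\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, so $J$ is positive semi-definite. The zeros of $f$ in $\K$ form the segment
\[
z_1=(1+s,5),\quad z_2=(1-s,5),\quad |s|\le1.
\]
As $V$ is convex, these are exactly its minimizers on $\K$. By Corollary~\ref{cor:psd}, this segment is $\E$. The point $\proj_\E(z)$ has parameter $s(z)=(z_1^1-z_2^1)/2$ whenever this number lies in $[-1,1]$.

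Let $z_0$ have components $z_1=(1,6)$ and $z_2=(1,1)$. Only the budget constraint of agent~1 is active there, and $-f_1(z_0)=(0,2)$ points strictly out of $\K_1$. For a short time, the solution of~\eqref{eq:pds} therefore coincides with that of the affine system
\[
\dot z_1=-f_1+\tfrac12(f_1^1+f_1^2)(1,1),\qquad\dot z_2=-f_2.
\]
Indeed, this system preserves $z_1^1+z_1^2=7$. By continuity, the other constraints remain inactive and $-f_1$ continues to point outward.

At time zero, $\dot z_1=(-1,1)$ and $\dot z_2=(0,7)$, so $s=0$ and $\dot s=-\frac12$. Hence $\proj_\E(z(\tau))\ne\proj_\E(z_0)$ for small $\tau>0$. The solutions starting at $z_0$ and at $z(\tau)$ have the same limit, so the stated formula fails for at least one of these two initial conditions. The gap in the argument of~\cite{WMMT} is that a nonincreasing distance to one equilibrium does not keep that equilibrium the nearest one.

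\section{Conclusions}

We proved that the projected opinion dynamics of~\cite{WMMT} approach their equilibrium set on every undirected signed network, using a single linear differential inequality. The resulting bound~\eqref{eq:key} also gave convergence to one equilibrium. Both proofs rely on the symmetry of the influence weights, and they do not address directed networks.

\end{document}
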